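# Dimension reducing information on an unknown scale for truncated and censored data: minimax density estimation near the Champernowne family

Claude

*Autonomous unpublished manuscript*

**Abstract** Losses are observed only between a deductible and a policy limit, and they follow a multiplicative model after an unknown increasing transformation. We ask whether this structure recovers the untruncated conditional density on the observed layer, up to one constant factor. Suppose that the scale is a continuous, non-constant function on a connected covariate space and that no risk is exactly Pareto on the transformed layer. Then recovery fails precisely for an explicit family of error laws containing the Champernowne distribution, where even the ordering of the risks is unidentified. Our main result quantifies the approach to this family. For one covariate, a monotone scale with slope bounded away from zero, smoothness $\beta\ge3$ and regular exposure, the minimax rate is $\min\{1,(n\sigma^2)^{-\beta/(2\beta+1)}+(\sqrt n\,\sigma\Delta)^{-1}\}$. Here $\sigma$ measures the departure from the Pareto law, and $\Delta$, at most a small constant, measures the relative departure from the exceptional family. The rate is attained without knowledge of $\Delta$.

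**Keywords** Censoring · Champernowne · Minimax rate · Transformation model · Truncation · Weak identification

## 1 Introduction

Let $Y$ be the size of an insurance loss and let $X$ describe the insured risk. A loss below the deductible is never reported, and a loss above the policy limit is recorded at the limit. Buch-Kromann and Nielsen (2012) estimate the conditional density $f_x(t)$ from such filtered data by means of two devices. The multiplicative model $Y=m(X)\varepsilon$, also studied in Linton et al. (2011), provides dimension reducing information. The Champernowne distribution of Buch-Larsen et al. (2005) provides a transformation of the claim axis.

Their estimator weights each occurrence by an estimate of the survival function $S_x$ that is accumulated from zero. It therefore needs exposure near zero, and in their experiments at least half of the claims have no deductible. If every deductible is at least $a>0$, an unstructured method can only reach $f_x(t)/S_x(a)$. The missing function $S_x(a)$ matters, because it tells us whether a risk that reports many claims has more losses or larger ones.

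We ask whether the dimension reducing information supplies this function when it is imposed on the transformed axis and the transformation is left to the data. Thus we assume that

$$\Psi(Y)=m(X)\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{1}$$

where $\Psi$, $m$ and the law of $\varepsilon$ are all unknown. One may think of $\Psi$ as the odds of a tail flattening distribution function.

For a continuous, non-constant $m$ on a connected covariate space, there are only two obstacles to recovering $f_x(t)$ on the observed layer up to a constant. The first is the familiar Pareto law, which hides the scale. The second is a family containing the Champernowne distribution itself. Our main theorem gives the cost of being close to either. For one covariate, under the smoothness, monotonicity and exposure assumptions of Sect. 4, and for $\Delta$ below a fixed constant, the minimax rate is

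$$\varrho_n(\sigma,\Delta)=\min\Big\{1,\ (n\sigma^2)^{-\beta/(2\beta+1)}+\frac1{\sqrt n\,\sigma\Delta}\Big\}.\tag{2}$$

The quantities $\sigma$ and $\Delta$ measure the distances from the two obstacles. When they are fixed, (2) is the one-dimensional rate. However, the better a Champernowne model fits the reported claims, the less these claims reveal about the unreported ones.

Without truncation, model (1) is identified under general conditions, see Ridder (1990), Horowitz (1996), Abbring and Ridder (2015) and Chiappori et al. (2015), and see Kloodt (2020) for a heteroscedastic version. These arguments start from the conditional distribution function, which is unavailable here. With truncation and a known transformation, the model is studied in Lewbel and Linton (2002) and Chen (2010), where constant or periodic hazards are the obstacle. It is well known that gamma frailty is preserved among survivors, see Vaupel et al. (1979) and Hougaard (1984), and Abbring and van den Berg (2007) use the gamma law for left-truncated durations. That invariance is the mechanism behind our exceptional family. The new points are that there are no further exceptions and that the transition has the exact rate (2).

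We borrow three ideas. Comparing derivatives in $t$ and in $x$ goes back to Horowitz (1996). One-dimensional $L^2$ rates for least squares with an unknown link are obtained in Horowitz and Mammen (2007). Requiring one estimator to be optimal in a strong and a weak norm at once is the plug-in property of Bickel and Ritov (2003).

Section 2 introduces the model and Sect. 3 settles identification. The estimator is constructed in Sect. 4 and its optimality is stated in Sect. 5. Section 6 treats high deductibles and frailty models, and Sect. 7 concludes. The proofs are in the appendices.

## 2 The model

Write $A=\log\Psi$ and $\mu=\log m$. We assume that $A$ is a continuously differentiable bijection from $(0,\infty)$ to $\mathbb R$ with $A'>0$. The function $\mu$ is continuous and non-constant on a compact connected set $\mathcal X\subset\mathbb R^p$. The variable $\log\varepsilon$ has a continuous positive hazard $g$, cumulative hazard $H$ and Mills ratio $r=1/g$. We call $\theta=(A,\mu,g)$ a model.

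The deductible $T$ and the limit $C$ satisfy $0<a\le T<C\le b<\infty$, and $(T,C)$ is independent of $Y$ given $X$. A loss is reported if $Y>T$. For each of $n$ independent reported claims we observe $X_i$, the counting process $N_i(t)=1(Y_i\le t\wedge C_i)$ and the at-risk indicator $R_i(t)=1(T_i<t\le Y_i\wedge C_i)$. Put $I=[a,b]$ and $Q=I\times\mathcal X$, and suppose that the exposure has support $Q$.

Let $\alpha_x$ be the conditional hazard, and put $\Lambda_x(t)=\int_a^t\alpha_x(s)\,ds$ and $\Gamma(x)=-\log S_x(a)$. On $Q$ we have

$$\alpha_x(t)=A'(t)\,g\{A(t)-\mu(x)\},\qquad \Lambda_x(t)+\Gamma(x)=H\{A(t)-\mu(x)\},\tag{3}$$

$$\log f_x(t)=\log\alpha_x(t)-\Lambda_x(t)-\Gamma(x).\tag{4}$$

The law of $(X,T,C)$ among all losses is unknown, since it involves the loss frequency. Under any model it can be reweighted to give any prescribed law among reported claims. The data therefore determine $\alpha$ on $Q$ and nothing more about $\theta$. Models with the same hazard on $Q$ are called *equivalent*.

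Risk $x$ sees the error through the *window* $U_x=A(I)-\mu(x)$. The union $U$ of all windows is an interval. Changing $g$ below $U$ multiplies $f$ by a constant on $Q$, so the most we can hope for is $f$ up to a constant factor. When constructing models we specify only $A$ on $I$ and $g$ on $U$, since these can always be extended. An increasing affine change of $A$, with the matching changes of $\mu$ and of the error, does not alter $f$.

We will often use the Mills ratio as seen by risk $x$,

$$B_x(t)=r\{A(t)-\mu(x)\}=A'(t)/\alpha_x(t).$$

## 3 Identifying the conditional density

We say that $\theta$ is of *Champernowne type* if, for some constants and all $u\in U$,

$$r(u)=\kappa_0+\kappa_1e^{-ku}\qquad\text{or}\qquad r(u)=\kappa_0+\kappa_1u.\tag{5}$$

The modified Champernowne distribution with a covariate dependent median is model (1) with $\Psi(y)=(y+c)^\gamma-c^\gamma$ and $P(\varepsilon>y)=1/(1+y)$. It has $r(u)=1+e^{-u}$. The family (5) also contains Burr, Weibull and Pareto errors. It does not contain lognormal or Fréchet errors.

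**Theorem 1** (Identification) *Suppose that $\theta$ is not of Champernowne type and that $\tilde\theta$ is equivalent to $\theta$. Then $\tilde A=kA+k_0$ on $I$ for some constants $k>0$ and $k_0$. If moreover $g$ is non-constant on every window, then $\tilde\mu-k\mu$ is constant and $\tilde f/f$ is constant on $Q$.*

*Proof* See Appendix A. □

Now suppose that (5) holds and $r$ is non-constant. Take $W=\{e^{kA}-e^{kA(a)}\}/k$ in the first case and $W=A-A(a)$ in the second. Then

$$\alpha_x(t)=\frac{W'(t)}{\kappa W(t)+M(x)},\qquad W(a)=0,\quad W'>0,\tag{6}$$

where $\kappa$ is a constant and $M$ is positive, continuous and non-constant. Let $x_-$ and $x_+$ minimise and maximise $M$.

**Theorem 2** (The exceptional family) *Suppose that $\theta$ is of Champernowne type and that $r$ is non-constant on $U$. The functions $\tilde S_x(a)$ generated by equivalent models are, up to constant factors, exactly those given by*

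$$\log\frac{\tilde S_x(a)}{\tilde S_{x_-}(a)}=\int_{M(x_-)}^{M(x)}\frac{dy}{y(\lambda y-\kappa)},\tag{7}$$

*where $\lambda>-1/W(b)$ and $\lambda\notin\{\kappa/M(x):x\in\mathcal X\}$. At $x=x_+$ the possible values of (7) form the set*

$$\big(-\infty,\ \Lambda_{x_+}(b)-\Lambda_{x_-}(b)\big)\cup(0,\infty).$$

*Proof* See Appendix B. □

The survival curves of the two extreme risks can thus be placed at any relative level at which they do not meet on $I$. Either risk can be the one with stochastically larger losses.

## 4 Estimating the conditional density

From now on, except in Sect. 6.2, we take $\mathcal X=[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(Q)$. Since a constant factor cannot be recovered, the loss is

$$d(\tilde f,f)=\inf_{k\in\mathbb R}\|\log\tilde f-\log f-k\|.$$

### 4.1 The two distances

Fix a smooth probability density $\omega$ with compact support in $(a,b)$. The average slope of a function $v$ on $I$ is $\ell(v)=-\int\omega'v$. Put $\rho(x)=\ell(B_x)$. Let $\|\cdot\|_{(\beta)}$ be the Hölder norm of order $\beta$, where for integer $\beta$ the derivative of order $\beta-1$ is required to be Lipschitz. Fix $\beta\ge3$ and $L>1$, and let $0<\sigma\le1$.

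**Assumption A**

1. $\|A\|_{(\beta+1)}\le L$ and $A'\ge1/L$ on $I$.
2. $\|\mu\|_{(\beta)}\le L$ and $|\mu'|\ge1/L$ on $[0,1]$.
3. $1/L\le r\le L$ and $\|r'\|_{(\beta-1)}\le L\sigma$ on $U$, and $|\rho|\ge\sigma/L$ on $[0,1]$.

These models form the class $\Theta(\sigma)$. The sign of $\mu'$ is unknown. A small $\sigma$ means that the error is nearly Pareto on the layer.

The exposure $\phi_x(t)$ is the density of $X_i$ at $x$ multiplied by $E\{R_i(t)\mid X_i=x\}$. For bounded measurable $v$,

$$E\int v(t,X_i)R_i(t)\,dt=\iint v\phi,\qquad E\int v(t,X_i)\,dN_i(t)=\iint v\alpha\phi.\tag{8}$$

**Assumption B** For $a<t<b$, we have $1/L\le\phi_x(t)\le L$ and $|\phi_x(t)-\phi_y(t)|\le L|x-y|$.

For a continuous function $v$ on $Q$, let $[v]=\sup\iint\varphi v$. The supremum is over all twice continuously differentiable $\varphi$ with compact support in the interior of $Q$, with partial derivatives of orders zero to two bounded by one, and with $\int\varphi\,dt\equiv0$ and $\int\varphi\,dx\equiv0$. This seminorm is continuous under uniform convergence. Testing with products $\varphi_1(t)\varphi_2(x)$ shows that it vanishes exactly on the functions $v_1(t)+v_2(x)$. The *Champernowne defect* of $\theta$ is

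$$\Delta(\theta)=[B/\rho].\tag{9}$$

It vanishes under (5), by direct calculation, and only under (5), by Lemma 1 in Appendix A.

### 4.2 The pilot estimators

Split the sample into two parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and put $\epsilon_n=n^{-\beta/(2\beta+1)}$. Let $\mathcal N$ be a smallest set of hazards from $\Theta(\sigma)$ that approximates every such hazard uniformly to within $\epsilon_n$. The *pilot hazard* $\hat\alpha$ minimises $\sum_{i\le n_1}\gamma_i(\tilde\alpha)$ over $\tilde\alpha\in\mathcal N$, where

$$\gamma_i(\tilde\alpha)=\int\tilde\alpha_{X_i}^2(t)R_i(t)\,dt-2\int\tilde\alpha_{X_i}(t)\,dN_i(t).$$

Next divide $[0,1]$ into $J_0=\lceil n^{1/3}\rceil$ equal bins. The *pilot exposure* $\hat\phi_x(t)$ is $J_0/n_1$ times the number of claims from the first part that are at risk at $t$ and lie in the bin of $x$, clipped to $[1/L,L]$.

### 4.3 The corrected cumulative hazards

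Put $\bar\Lambda_x(t)=\int_a^t\hat\alpha_x(s)\,ds$. For $i>n_1$, define the residual occurrences

$$O_i(t)=\int_a^t\frac{dN_i(s)-\hat\alpha_{X_i}(s)R_i(s)\,ds}{\hat\phi_{X_i}(s)}.$$

Let $J=\lceil(n\sigma^2)^{1/(2\beta+1)}\rceil$. Let $\Pi$ be the orthogonal projection, acting on $x$, onto the piecewise polynomials of degree less than $\beta$ on $J$ equal bins, and let $K(x,y)$ be its kernel. We estimate $\Lambda$ and its integral $G_x(t)=\int_0^x\Lambda_y(t)\,dy$ by

$$\hat\Lambda_x(t)=(\Pi\bar\Lambda)_x(t)+\frac1{n_2}\sum_{i>n_1}K(x,X_i)O_i(t),$$

$$\hat G_x(t)=\int_0^x\bar\Lambda_y(t)\,dy+\frac1{n_2}\sum_{i>n_1}1(X_i\le x)O_i(t).$$

### 4.4 The structured density estimator

We now look for a model that agrees with all three estimators, each at its own precision. Let $\hat\theta$ minimise

$$\mathcal C(\tilde\theta)=\epsilon_n^{-1}\|\tilde\alpha-\hat\alpha\|+\sqrt{n/J}\,\|\tilde\Lambda-\hat\Lambda\|+\sqrt n\,\|\tilde G-\hat G\|\tag{10}$$

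over $\Theta(\sigma)$ to within one. For measurability we choose it from a countable subset whose hazards are uniformly dense. The *structured density estimator* $\hat f$ is the density of $\hat\theta$. It uses $\beta$, $L$ and $\sigma$, but not the defect.

## 5 Asymptotic properties

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $a,b,\beta,L$ and $\omega$. We set $1/0=\infty$.

The first result is deterministic and holds for any two models in the class, however far apart. The defect divides only the weakest of the three norms, and that norm is controlled at the parametric rate.

**Theorem 3** (Stability) *If $\theta,\tilde\theta\in\Theta(\sigma)$ and $\Delta(\theta)>0$, then*

$$d(\tilde f,f)\lesssim\|\tilde\alpha-\alpha\|+\frac{\|\tilde\Lambda-\Lambda\|}{\sigma}+\frac{\|\tilde G-G\|}{\sigma\Delta(\theta)}.\tag{11}$$

*If $\tilde A=A$ on $I$, the bound holds without the last term, whatever the defect.*

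*Proof* See Appendix C. □

**Theorem 4** (Structured density estimator) *Under Assumptions A and B, for $n\ge2$,*

$$E\,d(\hat f,f)+P(\hat\mu'\text{ and }\mu'\text{ have opposite signs})\lesssim\varrho_n\{\sigma,\Delta(\theta)\}.$$

*If $A$ is known and (10) is minimised with this $A$, the term of (2) containing $\Delta$ can be deleted.*

*Proof* See Appendix D. □

Neither term can be improved. Let $\mathcal P(\sigma,\Delta)$ consist of all models and filters that satisfy Assumptions A and B and have $\Delta(\theta)\ge\Delta$.

**Theorem 5** (Minimax rate) *There are $L_0,\Delta_0>0$, depending only on $a,b,\beta$ and $\omega$, such that for $L\ge L_0$, $n\ge2$, $0<\sigma\le1$ and $0\le\Delta\le\Delta_0$,*

$$\inf_{\tilde f}\ \sup_{\mathcal P(\sigma,\Delta)}E\,d(\tilde f,f)\asymp\varrho_n(\sigma,\Delta),$$

*where the infimum is over all estimators. Along any sequence $(\sigma_n,\Delta_n)$ in this range, the sign of $\mu'$ can be estimated with uniformly vanishing error probability if and only if $n\sigma_n^2\Delta_n^2\to\infty$.*

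*Proof* See Appendix E. □

## 6 Applications

### 6.1 High deductibles

Consider a heavy-tailed error whose Mills ratio satisfies

$$r(u)=\kappa_0+\kappa_1e^{-k_1u}+\{\kappa_2+o(1)\}e^{-k_2u},\qquad u\to\infty,$$

with $\kappa_0>0$, $\kappa_1\kappa_2\ne0$ and $0<k_1<k_2$. Assume that the first $\lceil\beta\rceil$ derivatives of the $o(1)$ term also tend to zero. We move the layer into the tail by taking $A(Y)=\mu(X)-u_n+\log\varepsilon$ with given $u_n\to\infty$.

**Corollary 1** (High deductibles) *Let the error law be known and as above. Let $(A,\mu)$ and the filter range over Assumptions A1, A2 and B, with $L$ sufficiently large. The minimax risk for the loss $d$ tends to zero if and only if $ne^{-2k_2u_n}\to\infty$.*

*Proof* See Appendix F. □

The leading term of $r$ is Pareto, and the first two terms together are of Champernowne type. Recovery therefore rests on the third term.

For standard Fréchet errors, $r(u)=1+e^{-u}/2+e^{-2u}/6+\cdots$, and a loss exceeds $a$ with probability of order $p_n=e^{-u_n}$. With a known transformation, $np_n^2\to\infty$ suffices by Theorem 4. With an unknown transformation, $np_n^4\to\infty$ is necessary and sufficient. Here $n$ counts reported claims only.

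### 6.2 Frailty

The mixed proportional hazards model $S_x(t)=E\exp\{-Z\Psi(t)/m(x)\}$, with $Z>0$ and $EZ=1$, is a special case of (1). Elbers and Ridder (1982) identify it from durations followed from time zero. The following version allows observation on an arbitrary interval.

**Corollary 2** (Frailty) *Within this class, and under the conditions of Sect. 2, the hazard on $Q$ determines $f$ on $Q$, including its constant factor, if and only if $Z$ is neither gamma distributed nor degenerate. In that case it also determines the law of $Z$.*

*Proof* See Appendix F. □

## 7 Conclusion

Under Assumptions A and B, a multiplicative structure on an unknown scale recovers the relative reporting probabilities that a deductible hides. Away from the Pareto and Champernowne families it does so at the one-dimensional rate, and (2) gives the cost of approaching them. The rate results are restricted to one covariate, a monotone scale and $\beta\ge3$. The estimator solves an infinite-dimensional minimisation problem. We have not addressed its computation, or adaptation to $\beta$ and $\sigma$.

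## Appendix A: Proof of Theorem 1

We need a local case of the classical Levi-Civita functional equation, see Aczél (1966).

**Lemma 1** *If there is a function $v$ on $I$ such that $B_x\in\operatorname{span}(1,v)$ for every $x$, then $\theta$ is of Champernowne type.*

*Proof* Both $A(I)$ and $\mu(\mathcal X)$ are intervals of positive length. The functions $r(\cdot-z)$ on $A(I)$, for $z\in\mu(\mathcal X)$, lie in a space $\mathcal V$ of dimension at most two that contains the constants. If they are all constant, then $r$ is constant on $U$.

Otherwise $v_0=r(\cdot-z_0)$ is non-constant for some interior point $z_0$. So is $\int r(\cdot-z)\chi(z)\,dz$ for a smooth density $\chi$ concentrated near $z_0$. This average is smooth and belongs to $\mathcal V$. Hence $\mathcal V$ consists of smooth functions, and $r$ is smooth in the interior of $U$.

Differentiation in $z$ at $z_0$ gives $v_0'\in\mathcal V=\operatorname{span}(1,v_0)$. Thus, for a single constant $k$, every member of $\mathcal V$ solves $y''=-ky'$. Therefore $r''=-kr'$ on $U$, which is (5). □

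Let $\tilde\theta$ be equivalent to $\theta$ and put $\xi=A'/\tilde A'$. By (3),

$$\tilde g\{\tilde A(t)-\tilde\mu(x)\}=\xi(t)\,g\{A(t)-\mu(x)\},$$

$$\tilde H\{\tilde A(t)-\tilde\mu(x)\}-H\{A(t)-\mu(x)\}=\tilde\Gamma(x)-\Gamma(x).$$

Fix $z\in\mu(\mathcal X)$. Since $\mathcal X$ is connected, the level set $\{\mu=z\}$ is not open. It therefore contains a point $x$ that is the limit of points $x_j$ with $\mu(x_j)\ne z$. Put $h_j=\mu(x_j)-z$ and $\tilde h_j=\tilde\mu(x_j)-\tilde\mu(x)$. Along a subsequence, $(h_j,\tilde h_j)/(|h_j|+|\tilde h_j|)$ converges to some $(h,\tilde h)\ne(0,0)$.

Subtract the second identity at $x$ from that at $x_j$, divide by $|h_j|+|\tilde h_j|$ and pass to the limit. The right side is free of $t$, so for some constant $w$,

$$h-\tilde h\,\xi(t)=w\,r\{A(t)-z\},\qquad t\in I.$$

If $\xi$ is non-constant, then $w\ne0$. Since $z$ was arbitrary, we have shown for any pair of equivalent models that

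$$\xi\text{ is constant,}\quad\text{or}\quad B_x\in\operatorname{span}(1,\xi)\text{ for every }x.\tag{12}$$

Lemma 1 now gives the first assertion.

For the second assertion, make an affine change so that $\tilde A=A$ on $I$, and put $\nu=\tilde\mu-\mu$. Then $g(u)=\tilde g\{u-\nu(x)\}$ on $U_x$. Fix $x_0$ and a compact interval in the interior of $U_{x_0}$. For $u$ in this interval and $x$ near $x_0$,

$$g(u)=\tilde g\{u-\nu(x)\}=g\{u-\nu(x)+\nu(x_0)\}.$$

If $\nu$ were not constant near $x_0$, then $g$ would have arbitrarily small periods on every such interval. By continuity it would be constant on $U_{x_0}$, which is excluded. So $\nu$ is locally constant, and hence constant. It follows that $\tilde H(u-\nu)-H(u)$ has derivative zero on $U$. Thus $\tilde\Gamma-\Gamma$ is constant, and (4) completes the proof. □

## Appendix B: Proof of Theorem 2

Let $\tilde\theta$ be equivalent to $\theta$. Each $B_x$ is non-constant, so (12) gives $\xi\in\operatorname{span}(1,B_x)$. Both $W'/A'$ and $B_xW'/A'=\kappa W+M(x)$ are affine in $W$. Hence so is the positive function $W'/\tilde A'=\xi W'/A'$. After an affine change of $\tilde A$, there is a $\lambda>-1/W(b)$ such that

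$$\tilde A(t)=\int_0^{W(t)}\frac{dw}{1+\lambda w},\qquad \tilde r\{\tilde A(t)-\tilde\mu(x)\}=\frac{\kappa W(t)+M(x)}{1+\lambda W(t)}.\tag{13}$$

Differentiation in $t$ gives $\tilde r'=\kappa-\lambda\tilde r$ on every window, and hence on $\tilde U$. Also $\tilde r\{-\tilde\mu(x)\}=M(x)$ is non-constant. The solution $\tilde r$ therefore never meets an equilibrium, so $\lambda M(x)\ne\kappa$ for all $x$. Since $\tilde\Gamma(x)=\tilde H\{-\tilde\mu(x)\}$ and $\tilde H'=1/\tilde r$, the substitution $y=\tilde r(u)$ gives (7).

Conversely, let $\lambda$ be as in the theorem. By connectedness, $\kappa-\lambda M(x)$ has one sign. All values of $M$ then lie in the range of one strictly monotone solution $\tilde r$ of $\tilde r'=\kappa-\lambda\tilde r$. Define $\tilde\mu$ by $\tilde r\{-\tilde\mu(x)\}=M(x)$, and define $\tilde A$ by (13). As functions of $\tilde A(t)$, the two sides of the second identity in (13) solve the same initial value problem, so they agree. Thus $\tilde r>0$ on $\tilde U$, and we have an equivalent model.

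At $x=x_+$, the integral (7) is continuous and strictly decreasing in $\lambda$ on each component of the admissible set. There are two components, because $\kappa W(b)+M(x)>0$. On the upper one the integral runs from $\infty$ to $0$. On the lower one it runs from

$$-\int_{M(x_-)}^{M(x_+)}\frac{W(b)\,dy}{y\{y+\kappa W(b)\}}=\Lambda_{x_+}(b)-\Lambda_{x_-}(b)$$

to $-\infty$. The equality follows from $\Lambda_x(b)=\int_0^{W(b)}\{\kappa w+M(x)\}^{-1}dw$. □

## Appendix C: Proof of Theorem 3

The proof rests on an identity that is exactly linear in $F=\tilde\Lambda-\Lambda$. Differentiating (3) in $x$ gives

$$\frac{\partial_t\Lambda}{A'}+\frac{\partial_x\Lambda+\Gamma'}{\mu'}=0,$$

and the same equation holds for $\tilde\theta$. Put

$$\xi=\frac{A'}{\tilde A'},\qquad\eta=\frac{\mu'}{\tilde\mu'},\qquad\nu=\frac{\Gamma'-\tilde\Gamma'}{\tilde\mu'},\qquad \mathcal E=B\Big(\frac{\partial_tF}{\tilde A'}+\frac{\partial_xF}{\tilde\mu'}\Big).$$

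Combining the two equations with $B\,\partial_t\Lambda=A'$ gives

$$\mathcal E(t,x)=\nu(x)B_x(t)-\xi(t)+\eta(x).\tag{14}$$

Apply $\ell$ in the variable $t$, and write $\tau=\ell(\xi)$. Then

$$\nu(x)\rho(x)=\tau-\int\omega'(t)\mathcal E(t,x)\,dt.\tag{15}$$

*Reduction to the number $\tau$.* Put $k_1=-\omega'B\tilde\mu'/(\rho\tilde A')$ and $k_2=-\omega'B/\rho$. By (15) and an integration by parts in $t$,

$$\Gamma'-\tilde\Gamma'=\frac{\tau\tilde\mu'}{\rho}+\frac d{dx}\int k_2F\,dt-\int(\partial_tk_1+\partial_xk_2)F\,dt.$$

Under Assumption A, the first and second derivatives of $B$ and of $\rho$ are $O(\sigma)$, while $|\rho|\ge\sigma/L$. So $k_1$, $k_2$ and their first derivatives are $O(1/\sigma)$. Integrating in $x$ and using the Cauchy–Schwarz inequality, we get

$$\inf_k\|\Gamma-\tilde\Gamma-k\|\lesssim(|\tau|+\|F\|)/\sigma.\tag{16}$$

If $\tilde A=A$ on $I$, then $\tau=0$.

*The bound on $\tau$.* Let $\varphi$ be a test function from the definition of $[\cdot]$. Put

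$$e(t,x)=\frac{B_x(t)-B_x(a)}{\rho(x)},\qquad\chi(x)=\int\varphi(t,x)e(t,x)\,dt.$$

The function $e$ and its derivatives up to order two are $O(1)$, and $[e]=\Delta(\theta)$. Since both marginals of $\varphi$ vanish, (14) gives $\iint\varphi\mathcal E=\int\chi\nu\rho\,dx$. Inserting (15), we obtain

$$\tau\iint\varphi e=\iint\Phi\mathcal E,\qquad\text{where }\Phi(t,x)=\varphi(t,x)+\omega'(t)\chi(x).$$

The function $\Phi$ has compact support in the interior of $Q$, and its derivatives up to order two are $O(1)$. As $F=\partial_x(\tilde G-G)$, two integrations by parts give

$$\iint\Phi\mathcal E=\iint\Big\{\partial_t\partial_x\Big(\frac{\Phi B}{\tilde A'}\Big)+\partial_x^2\Big(\frac{\Phi B}{\tilde\mu'}\Big)\Big\}(\tilde G-G).$$

The expression in braces is $O(1)$ almost everywhere, because $\beta\ge3$. Taking the supremum over $\varphi$ yields

$$|\tau|\,\Delta(\theta)\lesssim\|\tilde G-G\|.\tag{17}$$

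All hazards in the class lie between $L^{-2}$ and $L^2$. The theorem now follows from (4), (16) and (17). □

## Appendix D: Proof of Theorem 4

We first show that $E\,\mathcal C(\theta)\lesssim1$ at the true model.

*The pilots.* A Hölder ball of order $\beta$ on a bounded interval has uniform $\epsilon$-entropy $O(\epsilon^{-1/\beta})$, see van der Vaart and Wellner (1996, Theorem 2.7.1). Extend $g$ from $U$ to $[-2L,2L]$ by its Taylor polynomials at the endpoints. The hazard is Lipschitz in $(A,A',\mu,g)$ for the uniform norms. Hence $\log|\mathcal N|\lesssim\epsilon_n^{-1/\beta}=n\epsilon_n^2$.

By (8), the bounded variable $\gamma_i(\tilde\alpha)-\gamma_i(\alpha)$ has mean $q(\tilde\alpha)=\iint(\tilde\alpha-\alpha)^2\phi$. Its variance is $O\{q(\tilde\alpha)\}$, since $N_i$ jumps at most once. Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-y}$, its sample mean differs from $q(\tilde\alpha)$ by at most

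$$q(\tilde\alpha)/2+O(\epsilon_n^2+y/n)$$

for all $\tilde\alpha\in\mathcal N$. Comparing $\hat\alpha$ with the member of $\mathcal N$ nearest to $\alpha$ and integrating over $y$ gives $E\|\hat\alpha-\alpha\|^2\lesssim\epsilon_n^2$.

By Assumption B, the variance and squared bias of the pilot exposure give $E\|\hat\phi-\phi\|^2\lesssim J_0/n+J_0^{-2}\lesssim n^{-2/3}$.

*The corrections.* Condition on the first part of the sample. By (8), for bounded $v$,

$$E\{v(X_i)O_i(t)\}=\int v(x)\{\Lambda_x(t)-\bar\Lambda_x(t)+\zeta_x(t)\}\,dx,$$

where $\zeta_x(t)=\int_a^t(\alpha_x-\hat\alpha_x)(\phi_x/\hat\phi_x-1)\,ds$. For every $t$,

$$\int|\zeta_x(t)|\,dx\le\bar\zeta:=L\|\hat\alpha-\alpha\|\,\|\hat\phi-\phi\|,$$

and the unconditional mean of $\bar\zeta$ is $O(\epsilon_nn^{-1/3})=O(n^{-1/2})$.

The $O_i$ are bounded. So $\hat G$ has conditional bias at most $\bar\zeta$ and conditional variance $O(1/n)$ at every point. It follows that $E\|\hat G-G\|\lesssim n^{-1/2}$.

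The conditional mean of $\hat\Lambda$ is $\Pi\Lambda+\Pi\zeta$. Since $\int K^2(x,y)\,dx=K(y,y)\lesssim J$, its integrated conditional variance is $O(J/n)$, and $\|\Pi\zeta\|\lesssim\sqrt J\,\bar\zeta$. By Assumption A, $\partial_x\Lambda$ has Hölder norm $O(\sigma)$ of order $\beta-1$ in $x$, uniformly in $t$. Therefore $\|\Pi\Lambda-\Lambda\|\lesssim\sigma J^{-\beta}\le\sqrt{J/n}$, and $E\|\hat\Lambda-\Lambda\|\lesssim\sqrt{J/n}$. This proves $E\,\mathcal C(\theta)\lesssim1$.

*Conclusion.* We have $\mathcal C(\hat\theta)\le\mathcal C(\theta)+1$. By the triangle inequality, the three norms in (11) at $\tilde\theta=\hat\theta$ have expectations of orders at most $\epsilon_n$, $\sqrt{J/n}$ and $n^{-1/2}$. If $n\sigma^2\ge1$, then

$$\epsilon_n+\sigma^{-1}\sqrt{J/n}\lesssim(n\sigma^2)^{-\beta/(2\beta+1)}.$$

Moreover $d\lesssim1$ throughout $\Theta(\sigma)$, because $|\Gamma'|=|\mu'|/B_x(a)\le L^2$. Together with Theorem 3, this proves the bound on the risk.

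If the slopes of the two scale functions have opposite signs, the difference of the two functions $\Gamma$ is monotone with slope at least $2/L^2$ in absolute value. The left side of (16) is then bounded below by a constant, and (16), (17) and Markov's inequality bound the probability of this event. For known $A$, the same proof applies with $\tau=0$. □

## Appendix E: Proof of Theorem 5

The upper bounds follow from Theorem 4. For the lower bounds, take $T=a$ and $C=b$, and let $X$ be uniform among reported claims. The exposure is $e^{-\Lambda_x(t)}$. An observation has density $\alpha_x(t)e^{-\Lambda_x(t)}$ for $t<b$ and mass $e^{-\Lambda_x(b)}$ at $b$, and both are bounded below. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, for the whole sample,

$$\mathrm{KL}\lesssim n\|\tilde\alpha-\alpha\|_\infty^2.\tag{18}$$

We will use the fact that the error probabilities of any test between two laws sum to at least $e^{-\mathrm{KL}}/2$, see Tsybakov (2009, Sect. 2.4).

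The next lemma moves a model along the direction that is invisible in the exceptional family.

**Lemma 2** *Fix $(A,\mu)$ satisfying A1 and A2, and constants $k,\kappa_0,c_0>0$. Put $w=e^{kA}$ and $v=e^{k\mu}$. Let $r(u)=\kappa_0+se^{-ku}+\zeta(u)$, where $|s|\le1$, $\kappa_0w+sv\ge c_0$ on $Q$, and $|\zeta|+|\zeta'|\le\gamma$ within distance one of $U$. Let $\theta_h$ have the same $r$ and*

$$A_h=k^{-1}\log w_h,\quad \mu_h=k^{-1}\log v_h,\qquad w_h=w+sh/\kappa_0,\quad v_h=v-h.$$

*There are $h_0,\gamma_0>0$ such that, for $0\le h\le h_0$ and $\gamma\le\gamma_0$,*

$$\|\alpha^h-\alpha^0\|_\infty\lesssim\gamma h,\qquad d(f^h,f^0)\gtrsim h.$$

*The constants may depend on the fixed quantities, but not on $s$, $\zeta$, $\gamma$ or $h$.*

*Proof* Since $\kappa_0w_h+sv_h$ is free of $h$,

$$\frac1{\alpha_x^h(t)}=\frac k{w'(t)}\Big(\kappa_0w(t)+sv(x)+w_h(t)\,\zeta\{A_h(t)-\mu_h(x)\}\Big).\tag{19}$$

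Thus $\partial_h\alpha^h=O(\gamma)$, which gives the first bound. Furthermore,

$$\Gamma_h'(x)=-\frac{v'(x)w_h(a)}{v_h(x)w'(a)}\,\alpha_x^h(a),\qquad 
\partial_h\log|\Gamma_h'(x)|=\frac{\kappa_0w(a)+sv(x)}{\kappa_0w_h(a)v_h(x)}+O(\gamma)\gtrsim1.$$

So $\Gamma_h'-\Gamma_0'$ has one sign and modulus $\gtrsim h$. In (4), the other two terms change by $O(\gamma h)$. This gives the second bound when $\gamma_0$ is small. □

Take $h=\min\{h_0,(\gamma\sqrt n)^{-1}\}$. Then (18) is bounded, and the testing inequality shows that every estimator satisfies

$$\max_{\theta\in\{\theta_0,\theta_h\}}E\,d(\tilde f,f)\gtrsim\min\{1,(\gamma\sqrt n)^{-1}\}.\tag{20}$$

*The test models.* In Lemma 2, take

$$k=\kappa_0=1,\quad s=\sigma,\quad w=8t/a,\quad v=1+x,\quad\zeta(u)=\sigma\delta e^{-2u},$$

where $0\le\delta\le\delta_0$. We may take $\gamma\asymp\sigma\delta$. Choose $h_0\le1/2$, and choose $\delta_0\le1$ so small that $\gamma\le\gamma_0$.

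We also define a reversed model at $h=3$, where $v_3=x-2<0$. It has $A_3=\log w_3$, $\mu_3=\log|v_3|$ and $r(u)=1-\sigma e^{-u}+\sigma\delta e^{-2u}$. Formula (19) remains valid for it.

For all $h\in[0,h_0]\cup\{3\}$, the ratio $y=v_h/w_h$ satisfies $1\lesssim|y|\le1/4$, and

$$B=1+\sigma y+\sigma\delta y^2,\qquad\partial_tB=-\sigma y(1+2\delta y)\,w'/w_h.$$

Hence Assumptions A and B hold once $L$ is large enough.

Put $\ell_j=\ell(w_h^{-j})$. Then $\rho=\sigma v_h(\ell_1+\delta v_h\ell_2)$, and

$$\frac{B-1}{\rho}=\frac{w_h^{-1}}{\ell_1}+\delta\cdot\frac{v_h}{\ell_1+\delta v_h\ell_2}\Big(w_h^{-2}-\frac{\ell_2}{\ell_1}w_h^{-1}\Big).\tag{21}$$

The coefficient of $\delta$ is a non-constant function of $x$ times a non-constant function of $t$, so its seminorm is positive. It depends continuously on $(\sigma,\delta,h)$ in the compact set $[0,1]\times[0,\delta_0]\times([0,h_0]\cup\{3\})$. Therefore $\Delta(\theta_h)\ge c_1\delta$ for some $c_1>0$. We set $\Delta_0=c_1\delta_0/2$.

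*The second term of (2), and the sign.* Take $\delta=\Delta/c_1$. Then (20) gives the lower bound $\min\{1,(\sqrt n\,\sigma\Delta)^{-1}\}$.

The functions $\mu_0=\log(1+x)$ and $\mu_3=\log(2-x)$ have slopes of opposite signs. By (18) and (19), the two models have $\mathrm{KL}\lesssim n\sigma^2\Delta^2$. The sign therefore cannot be estimated with uniformly vanishing error probability unless $n\sigma^2\Delta^2\to\infty$.

*The first term of (2).* Let $J=\lceil(n\sigma^2)^{1/(2\beta+1)}\rceil$. We may assume $J\ge8$, since otherwise the previous bound is already of constant order. Take $h=0$ and $\delta=\delta_0$. Keep $A$ and $r$ fixed, and replace $\mu$ by

$$\mu_z(x)=\log(1+x)+c_2J^{-\beta}\sum_{j=1}^Jz_j\,\psi(Jx-j+1),\qquad z\in\{0,1\}^J.$$

Here $\psi\not\equiv0$ is smooth with support in $(0,1/2)$. For small $c_2$ and large $L$ the assumptions still hold, and $0<y\le1/3$. By (21) with $v=e^{\mu_z}$ and the continuity of the seminorm, the defect is at least $\Delta_0$.

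The derivative of $\log f$ with respect to the value of $\mu$ is

$$(1+r')/r=(1-\sigma y-2\sigma\delta_0y^2)/r\gtrsim1.$$

The difference of two of the log densities vanishes on at least half of $Q$, so centring it removes at most half of its squared norm. Hence $d(f^z,f^{\tilde z})\gtrsim\|\mu_z-\mu_{\tilde z}\|$.

By the Varshamov–Gilbert bound, there is a set consisting of the zero vector and at least $2^{J/8}$ further vectors, with pairwise Hamming distances at least $J/8$ (Tsybakov 2009, Lemma 2.9). The corresponding densities are separated by $\gtrsim c_2J^{-\beta}$. Their hazards differ by $O(c_2\sigma J^{-\beta})$, so (18) gives $\mathrm{KL}\lesssim c_2^2J$.

For small $c_2$, these divergences are at most $(\log 2^{J/8})/10$. Under this condition the minimax risk is at least a constant times the separation (Tsybakov 2009, Theorem 2.5). This gives the lower bound $J^{-\beta}\asymp(n\sigma^2)^{-\beta/(2\beta+1)}$. □

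## Appendix F: Proofs of the corollaries

*Corollary 1.* Constants may here depend on the error law. Absorb the shift into the error, so that the Mills ratio is $r(\cdot+u_n)$. Put $\sigma_n=e^{-k_1u_n}$ and $\delta_n=e^{-(k_2-k_1)u_n}$. For large $n$, all the models belong to $\Theta(\sigma_n)$ with a larger constant $L$.

Put $w_j=e^{-k_jA}$ and $\ell_j=\ell(w_j)$. Uniformly on $Q$ and in $(A,\mu)$,

$$\frac{B-\kappa_0}{\rho}=\frac{w_1}{\ell_1}+\delta_n\Big\{\frac{\kappa_2}{\kappa_1}\,e^{(k_2-k_1)\mu}\,\frac{\ell_1w_2-\ell_2w_1}{\ell_1^2}+o(1)\Big\}.$$

The leading term in braces is a product of non-constant functions of $x$ and of $t$. By the Arzelà–Ascoli theorem, its seminorm is bounded away from zero over A1 and A2. Hence $\Delta(\theta)\gtrsim\delta_n$. Theorem 4 then bounds the risk by a multiple of

$$(ne^{-2k_1u_n})^{-\beta/(2\beta+1)}+(ne^{-2k_2u_n})^{-1/2},$$

which proves sufficiency.

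For necessity, use the filter of Appendix E and apply Lemma 2 with $A=t-a$, $\mu=x$, $k=k_1$, $s=\kappa_1\sigma_n$ and $\gamma\asymp e^{-k_2u_n}$. The two models have the given error law, and they satisfy A1, A2 and B when $L$ is large and $h_0$ is small. Now (20) proves the claim. □

*Corollary 2.* Here

$$g(u)=\frac{e^uE\{Z\exp(-Ze^u)\}}{E\exp(-Ze^u)}.$$

This function is real analytic, and $g(u)\sim e^u$ as $u\to-\infty$. In particular it is non-constant on every window.

If (5) holds on $U$, it holds on $\mathbb R$. The behaviour at $-\infty$ and positivity then force $r(u)=\kappa_0+e^{-u}$ with $\kappa_0\ge0$. This means that $Z$ is gamma distributed with variance $\kappa_0$, or degenerate if $\kappa_0=0$. The hazard is then $\Psi'/(\kappa_0\Psi+m)$. Replacing $(\Psi,m)$ on $Q$ by $(\Psi+h,m-\kappa_0h)$, for small $h>0$, preserves this hazard and strictly decreases $S_x(a)$.

For any other law of $Z$, Theorem 1 applies. An equivalent frailty model has $\tilde A-\tilde\mu=k(A-\mu)+k_0$ on $Q$, for some $k>0$ and $k_0$. Thus $k\tilde g(ku+k_0)=g(u)$ on $U$, and by analyticity on $\mathbb R$. Letting $u\to-\infty$ gives $k=1$ and $k_0=0$. So $\tilde g=g$, the Laplace transforms of the two frailties agree, and $\tilde f=f$ on $Q$. □
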